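# The Sample Complexity of Subtask Sharing in MAXQ Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAXQ method learns a recursively optimal policy, which can be worse than the best policy its hierarchy can represent. This paper determines how many samples it costs to close that gap. With a generative model, a flat Markov decision process with $S$ states, $A$ actions and effective horizon $H$ can be solved to accuracy $\varepsilon$ from about $F=SAH^3/\varepsilon^2$ samples. We prove a dichotomy for hierarchical optimality. If the call graph is a tree, about $F$ samples still suffice. For every other call graph, the worst-case cost is $\Theta(S^2AH^3/\varepsilon^2)$, as much as learning the entire transition model. One shared subtask is enough to force this, even if it has known deterministic dynamics, has two terminal states, and is called only once. More precisely, $b\le S$ shared binary decisions cost about $bF$ samples. If subtasks may consult the call stack, the factor $b$ is replaced by the VC dimension of the set of stacks. In contrast, recursive optimality can be achieved in every hierarchy with a number of samples nearly linear in $SA$.

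## 1 Introduction

A programmer who knows how a task breaks into parts should be able to pass that knowledge to a learning agent. In the MAXQ method of Dietterich (1999), the programmer supplies a graph of subtasks, and the agent learns one policy for each. A subtask can have several callers. In the Taxi domain, for example, Get and Put both call Navigate.

MAXQ aims at *recursive optimality*: each subtask does as well as it can on its own problem, given the policies of its descendants. The more natural target is *hierarchical optimality*, the best overall value that the hierarchy permits. Dietterich argued informally that the weaker target is the price of subtask sharing and state abstraction. He also suggested that adapting the subtasks' pseudo-rewards could recover the stronger one. We ask how far any learning algorithm can go in this direction. There are three issues.

The first is the effect of sharing. A shared subtask reduces the number of decisions to be learned, so one might expect it to save samples. We show that it can multiply their number by the size of the state space. This happens for every call graph that is not a tree, including the call graph of the Taxi domain.

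The second is whether context removes the difficulty. The HAM method of Parr and Russell (1998) lets a decision depend on the whole call stack. We show that this is cheap on a small graph and can be as expensive as sharing on a deep one. We determine the cost for every graph, up to logarithmic factors.

The third is whether recursive optimality escapes these costs. We show that it does.

| Target | Worst-case samples, in units of $F=SAH^3/\varepsilon^2$ |
|---|---|
| Hierarchical optimality, tree | $\tilde O(1)$ |
| Hierarchical optimality, any other call graph | $\Theta(S)$ |
| The same, with at most $b\ge600$ shared bits | $\tilde\Theta(\min\{S,b\})$ |
| Context-sensitive optimality, stacks of VC dimension $D\ge1$ | $\tilde\Theta(\min\{S,D\})$ |
| Recursive optimality, depth $d$ | $\tilde O(\min\{d,H^4/\varepsilon\})$ |

The flat rate $\tilde\Theta(F)$ is due to Azar, Munos and Kappen (2013) and Sidford et al. (2018). For hierarchies, Jong and Stone (2008) analyze a model-based version of MAXQ. Jonsson et al. (2026) give upper bounds for two levels, with a target defined by locally optimal subproblem policies. Robert, Pike-Burke and Faisal (2023) prove a lower bound for goal-conditioned hierarchies that is linear in the size of each level's state-action space. To our knowledge, no earlier result separates recursive from hierarchical optimality in sample complexity.

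Lower bounds quadratic in $S$ are known when a learner must serve all reward functions (Jin et al., 2020) or evaluate all policies (Yin and Wang, 2021). Our learner needs only one policy, for one known reward function and one start state. For general policy classes $\Pi$, Jia et al. (2023) characterize the cost up to a factor $\log|\Pi|$ and powers of the horizon. A factor of that size is what is at stake here.

Section 2 gives the definitions. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 shows that abstracting away a single bit is as costly as sharing, and examines the proposal to adapt pseudo-rewards. Section 6 discusses the resulting design tradeoff.

Two limits should be kept in mind. The lower bounds concern learners that return a policy obeying the hierarchy, as MAXQ and HAM learners do. A learner free to discard the hierarchy can solve the flat problem instead. The upper bounds count samples only, and some of the algorithms take exponential time.

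## 2 Formal Definitions

### 2.1 MDPs and Hierarchies

A Markov decision process (MDP) has $S$ states, actions $a_0,\dots,a_{A-1}$, a start state $s_0$, rewards $r(s,a)\in[0,1]$, and discount factor $\gamma=1-1/H$. Only the transition function $P$ is unknown. A *sample* is a draw from $P(\cdot\mid s,a)$ for a pair chosen by the learner. This access can simulate online interaction, so our lower bounds also hold for online learners.

Throughout, we assume
$$S\ge600,\qquad 3\le A\le2^S,\qquad H\ge\max\{2,\log_AS\},\qquad 0<\varepsilon\le\min\{1,2^{-15}H\}.$$

**Definition 1.** A *call graph* $G$ is a directed acyclic graph on subtasks $0,\dots,m-1$, numbered in topological order and all reachable from the root $0$. A *hierarchy* on $G$ gives each subtask $i$:

- a set $S_i$ of active states, the other states being terminal for $i$;
- for each $s\in S_i$, a nonempty menu $A_i(s)$ of primitive actions and children active at $s$;
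- a pseudo-reward $\tilde R_i(s)\in[0,H]$ at each terminal state.

The root is active everywhere.

Execution starts with the root alone on the stack. The top subtask chooses from its menu. A chosen child is pushed, which takes no time. A chosen primitive action is executed, and the stack is then popped until its top subtask is active.

Every stack is a path from the root. Let $K$ be the number of these paths and $d$ the largest number of subtasks on one. Viewing each path as a set of subtasks, let $D$ be the VC dimension of the resulting family. The Sauer–Shelah lemma gives
$$2^D\le K\le(m+1)^D.\tag{1}$$

A subtask is *shared* if more than one path leads to it from the root. Thus $G$ is a tree exactly when no subtask is shared. The number of *shared bits* is
$$b=\sum_{i\text{ shared}}\ \sum_{s\in S_i}\log_2|A_i(s)|.$$

### 2.2 Three Kinds of Optimality

A *hierarchical policy* $\pi$ specifies one choice $\pi_i(s)\in A_i(s)$ for each subtask and active state. A *context-sensitive policy* lets this choice depend on the whole stack. "The best policy consistent with the hierarchy" can refer to either class, and we treat both.

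**Definition 2.** A hierarchical policy is *$\varepsilon$-hierarchically optimal* if its value at $s_0$ is within $\varepsilon$ of the best among hierarchical policies. *Context-sensitive $\varepsilon$-optimality* is defined in the same way for context-sensitive policies.

**Definition 3.** The *local return* of subtask $i$ is the discounted reward until $i$ is popped, plus the discounted pseudo-reward at that moment. A hierarchical policy $\pi$ is *$\varepsilon$-recursively optimal* if each $\pi_i$ maximizes its expected local return to within $\varepsilon$ from every state in $S_i$, when the descendants of $i$ follow $\pi$.

A learner knows the hierarchy and must meet its target with probability at least $2/3$ for every $P$. Its cost is its worst-case expected number of samples. We write $\mathsf{Hier}(G)$, $\mathsf{Ctx}(G)$ and $\mathsf{Rec}(G)$ for the least cost of the three targets, maximized over rewards and hierarchies on $G$. The quantity $\mathsf{Hier}(G,b)$ allows only hierarchies with at most $b$ shared bits.

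All constants in $O$, $\Omega$ and $\Theta$ are absolute. A tilde hides powers of $\log(SAHm/\varepsilon)$.

## 3 The Lower Bounds

### 3.1 A Motivating Example

Consider a room with two doors and a subtask that leaves the room. One caller wants door 1 and another wants door 0. The callers use different entrances, but their routes merge at junctions inside the room. At a junction, the subtask no longer knows who called it.

Call a junction *true* if the policy goes from there to door 1. An entrance that wants door 1 and leads to three junctions is then a clause with three literals. Littman (1994) used a related encoding of satisfiability to show that memoryless policies are hard to compute.

Now give the agent about $SA$ ways of approaching the room, each with an unknown distribution over entrances. The value of an approach is the weight of the best assignment to an unknown weighted formula. We will make one approach better than the others, and make each approach take about $SH^3/\varepsilon^2$ samples to assess.

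### 3.2 A Family of Hard MDPs

We first need formulas of different value that look the same locally. Sparse random parity constraints are the standard source of such formulas (Grigoriev, 2001; Ben-Sasson, Harsha and Raskhodnikova, 2005).

Let $\beta=2^{-16}$ and $M=6n$. For $z,z'\in\{\pm1\}^M$, write $\langle z,z'\rangle=M^{-1}\sum_cz_cz'_c$.

**Lemma 1.** *For every $n\ge1$ there are triples $(v_{c1},v_{c2},v_{c3})\in[n]^3$, for $c\in[M]$, and a vector $\zeta\in\{\pm1\}^M$ with the following properties. For $\sigma\in\{\pm1\}^n$, put $\chi_c(\sigma)=\prod_k\sigma(v_{ck})$.*

*(a) For uniform $\sigma$, any set of at most $\beta n$ coordinates of $\chi(\sigma)$ is uniformly distributed.*

*(b) For every $\sigma$, $\langle\zeta,\chi(\sigma)\rangle\le1/2$.*

**Proof:** Choose all the $v_{ck}$ independently and uniformly. A product of $t$ coordinates of $\chi(\sigma)$ has mean zero over $\sigma$ unless its $3t$ variable occurrences can be matched in equal pairs. There are at most $(3t)^{3t/2}$ matchings, and each works with probability $n^{-3t/2}$. The expected number of such sets of coordinates with $1\le t\le\beta n$ is therefore at most
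$$\sum_{1\le t\le\beta n}\Big(\frac{6en}{t}\Big)^t\Big(\frac{3t}{n}\Big)^{3t/2}\le\sum_{t\ge1}\big(6e\sqrt{27\beta}\big)^t<\sum_{t\ge1}3^{-t}<1.$$
Some choice has no such set, which gives (a). By Hoeffding's inequality, a uniform $\zeta$ violates (b) with probability at most $2^ne^{-M/8}<1$. **Q.E.D.**

Order each triple so that $v_{c1}\ge v_{c2}\ge v_{c3}$. Call the vectors $\chi(\sigma')$ *good* and the coordinatewise products $\zeta\chi(\sigma')$ *bad*. Since $\chi(\sigma)\chi(\sigma')=\chi(\sigma\sigma')$, the quantity $\max_\sigma\langle z,\chi(\sigma)\rangle$ equals $1$ for good $z$ and is at most $1/2$ for bad $z$.

Suppose $n\le S/600$, and put $\eta=2^{13}\varepsilon/H\le1/4$. Our MDPs have three parts.

**Entries.** There are $48n$ *clause entries* $(c,\tau)$, with $c\in[M]$ and $\tau\in\{\pm1\}^3$. There are $2n$ *variable entries* $(v,\kappa)$, with $v\in[n]$ and $\kappa\in\{0,1\}$. A vector $z$ defines a distribution $\mu_z$ on entries. Choose $c$ uniformly and toss a fair coin.

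- On heads, go to $(c,\tau)$, where $\tau$ has probability $(1+\eta z_c\tau_1\tau_2\tau_3)/8$.
- On tails, go to $(v_{ck},\kappa)$, with $k\in[3]$ and $\kappa$ uniform.

An assignment $\sigma$ *violates* $(c,\tau)$ if $\tau_k=-\sigma(v_{ck})$ for all three $k$. Given $c$, the one violated clause has probability $(1-\eta z_c\chi_c(\sigma))/16$. Hence $\mu_z$ avoids the violated clauses with probability
$$W(z,\sigma)=\frac{15}{16}+\frac{\eta}{16}\langle z,\chi(\sigma)\rangle.\tag{2}$$

**The front end.** A deterministic tree leads from $s_0$ to $h=\lfloor S/6\rfloor$ *hubs*, all at depth $\ell=\lceil\log_Ah\rceil$. It has $\lceil h/A^k\rceil$ states at height $k$, and surplus actions duplicate other actions. The tree, including the hubs, uses at most $3h\le S/2$ states.

An *arm* is a hub together with an action, so there are $J=hA$ arms. Arm $j$ has an unknown vector $z^j$. It stays at its hub with probability $\gamma$, and otherwise moves to an entry drawn from $\mu_{z^j}$.

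**The back end.** This part is known and has at most $300n$ states, including the entries and two absorbing states, Win and Lose. The reward is $1$ at Win and $0$ elsewhere. We will give several back ends. Unless stated otherwise, an action at a nonabsorbing back-end state leads to Lose, and a subtask is active with menu $\{a_0\}$. Unreachable states pad the total to $S$.

**Definition 4.** A class of policies for such an MDP *tests $n$ variables* if the following hold for all $z^1,\dots,z^J$.

1. Each policy walks to a hub and repeats one arm $j$ until it leaves. It is absorbed exactly three steps after reaching an entry, with an outcome determined by that entry.
2. A policy that uses arm $j$ wins with probability at most $\max_\sigma W(z^j,\sigma)$.
3. For every $j$ and $\sigma$, some policy uses arm $j$ and wins with probability $W(z^j,\sigma)$.

**Lemma 2.** *If a class tests $n$ variables, then finding a member whose value at $s_0$ is within $\varepsilon$ of the best in the class costs $\Omega(nF)$ samples.*

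**Proof:** We first show that the learner must identify a good arm. The time $T$ spent at a hub is geometric, with $E\gamma^T=\gamma/(1+\gamma)$. The value of a policy is therefore $\rho H$ times its probability of winning, where
$$\rho=\gamma^{\ell+3}\frac{\gamma}{1+\gamma}\ge\frac1{192}.$$
Here we used $\ell\le H+1$, $\gamma\ge1/2$ and $\gamma^H\ge1/4$. If arm $j$ is good and all others are bad, then by (2) a policy using another arm loses at least $\rho H\eta/32>\varepsilon$.

Next we compare an arm having vector $\chi(\sigma')$ with one having vector $\zeta\chi(\sigma')$, for uniform $\sigma'$. We claim that their first
$$t=\Big\lfloor\frac{\beta^2nH}{864\,\eta^2}\Big\rfloor$$
samples are within total variation distance $1/12$.

Condition on everything in these samples except the sign patterns $\tau$. The distribution of this information does not depend on $z$. Let $t_c$ count the clause entries with index $c$, so that $Et_c=t/(2HM)$. Let $\nu_c^\pm$ be the joint law of their patterns when $z_c=\pm1$.

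The Kullback–Leibler divergence per pattern is $\eta\ln\frac{1+\eta}{1-\eta}\le4\eta^2$. By Pinsker's inequality, the total variation distance $\theta_c$ between $\nu_c^+$ and $\nu_c^-$ is at most $\eta\sqrt{2t_c}$. We can write
$$\nu_c^\pm=(1-\theta_c)\lambda_c+\theta_c\lambda_c^\pm$$
for some probability measures $\lambda_c$ and $\lambda_c^\pm$. So the patterns can be generated by declaring each $c$ *exposed* independently with probability $\theta_c$, and consulting $z_c$ only if $c$ is exposed.

The exposed set is independent of $z$. If it has at most $\beta n$ elements, Lemma 1(a) says that the exposed coordinates are uniform for both arms, so the samples have the same law. By Jensen's inequality, its expected size is at most $\eta\sqrt{6nt/H}\le\beta n/12$. Markov's inequality proves the claim.

We finish with the usual argument for best-arm identification (Mannor and Tsitsiklis, 2004). Under $\Pr_0$, give all arms independent random bad vectors. Under $\Pr_j$, give arm $j$ a random good vector instead. Let $E_j$ be the event that the learner stops with at most $t$ samples from arm $j$ and returns a policy using another arm.

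Correctness gives $\Pr_j(E_j)\le1/3$. The event depends on arm $j$ only through its first $t$ samples, so $\Pr_0(E_j)\le5/12$. For a learner of finite cost, it follows that
$$\Pr\nolimits_0(\text{more than $t$ samples from arm }j)\ge\frac7{12}-\Pr\nolimits_0(\text{the output uses arm }j).$$
Summing over $j$, the expected number of samples under $\Pr_0$ is at least $(t+1)(7J/12-1)=\Omega(nSAH^3/\varepsilon^2)$. **Q.E.D.**

### 3.3 One Shared Subtask

**Theorem 1.** *If $G$ is not a tree and $b\ge600$, then $\mathsf{Hier}(G,b)=\Omega(\min\{S,b\}F)$. In particular, $\mathsf{Hier}(G)=\Omega(S^2AH^3/\varepsilon^2)$.*

**Proof:** Let $n=\lfloor\min\{S,b\}/600\rfloor$. The back end is a room with two doors, numbered 0 and 1, and a junction $[v,\pm1]$ for each literal.

- From $(c,\tau)$, action $a_{k-1}$ leads to $[v_{ck},\tau_k]$, for $k=1,2,3$.
- From $(v,\kappa)$, actions $a_0$ and $a_1$ lead to $[v,-1]$ and $[v,+1]$.
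- From a junction, action $a_\kappa$ leads to door $\kappa$, for $\kappa=0,1$.
- At door $\kappa$, action $a_\kappa$ leads to Win.

This uses $52n+4$ states. Give each clause entry color 1, and give $(v,\kappa)$ color $\kappa$.

Let $w$ be the lowest-numbered shared subtask. Its parents are unshared, so it has at least two of them, $p_0$ and $p_1$. Make $w$ active only at entries and junctions, with the choices listed above. These amount to $48n\log_23+4n\le81n\le b$ shared bits.

In the front end, the root may choose any primitive action. At an entry of color $\kappa$, the menus force the calls along the path from the root through $p_\kappa$ to $w$. At either door, the menu of $p_\kappa$ is $\{a_\kappa\}$. Thus the agent wins exactly when $w$ leaves by the door matching the color of its entry.

Condition 1 of Definition 4 is immediate. For condition 2, fix a policy using arm $j$. Call a junction true if $w$ goes from it to door 1. Set $\sigma(v)=+1$ exactly when $[v,+1]$ is true. Call $v$ *consistent* if exactly one of its two junctions is true. Now condition on $c$.

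If all variables of triple $c$ are consistent, the clause violated by $\sigma$ leads only to false junctions. The agent then loses with probability at least $(1-\eta z^j_c\chi_c(\sigma))/16$.

Otherwise, both junctions of some $v_{ck}$ lead to the same door, and one of the two entries of that variable loses. The agent then loses with probability at least $1/12>(1+\eta)/16$.

Averaging over $c$ shows that the agent wins with probability at most $W(z^j,\sigma)$.

For condition 3, make exactly the junctions $[v,\sigma(v)]$ true. Send each entry toward the door of its own color whenever possible. Only the violated clauses lose. Lemma 2 now applies. **Q.E.D.**

The smallest graph covered has three subtasks: the root calls $w$ either directly or through one intermediate subtask.

### 3.4 Context-Sensitive Policies

A context-sensitive policy has no trouble with the room, because it knows its caller. But a stack can itself store an assignment, which the agent must choose before it sees the clause.

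**Theorem 2.** *For every call graph with $m\ge2$, $\mathsf{Ctx}(G)=\Omega(\min\{S,D\}F)$.*

**Proof:** Let $n=\min\{D,\lfloor S/600\rfloor\}\ge1$. Choose subtasks $i_1<\dots<i_n$ that are shattered by the stacks. A stack encodes the assignment with $\sigma(v)=+1$ exactly when it contains $i_v$. Every assignment is encoded by some stack.

In the front end, all subtasks are active and may choose any primitive action. At $s_0$, and only there, they may also call any child. A policy therefore builds a stack of its choice at $s_0$ and keeps it until it leaves the hub.

From a variable entry, action $a_0$ leads through two delay states to Win. From a clause entry $(c,\tau)$, the back end takes three steps $k=1,2,3$. Its state records $c$, $\tau$, $k$ and a flag, which is initially off. In all, this uses $242n+4$ states.

At step $k$, let $i=i_{v_{ck}}$. The active subtasks are those numbered at most $i$. Subtask $i$ has menu $\{a_1\}$, and the others have menu $\{a_0\}$. Numbers increase along a stack, and the three values of $i$ are nonincreasing. Hence $a_1$ is executed at step $k$ exactly when $\sigma(v_{ck})=+1$.

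The flag turns on if the action is $a_1$ and $\tau_k=+1$, or if it is $a_0$ and $\tau_k=-1$. The third step ends in Win exactly when the flag is then on.

A policy with arm $j$ and assignment $\sigma$ thus wins with probability exactly $W(z^j,\sigma)$. The class tests $n$ variables, and Lemma 2 applies. **Q.E.D.**

For example, place $n$ levels of two subtasks below the root, and let every subtask call both members of the next level. Then $D\ge n$. So $O(S)$ subtasks suffice to make the cost quadratic in $S$.

## 4 Learning Algorithms

### 4.1 Learning the Whole Model

**Theorem 3.** *For every $G$, both $\mathsf{Hier}(G)$ and $\mathsf{Ctx}(G)$ are $O(SF)$.*

**Proof:** Put $x=\varepsilon^2/(4H^3)$. Form the empirical model $\hat P$ from $n=\lceil(6S+2\ln(3SA))/x\rceil$ samples per state-action pair. Agrawal (2020) proves that an empirical distribution $\hat p$ on $S$ points satisfies
$$\Pr\big(\mathrm{KL}(\hat p\,\|\,p)\ge x\big)\le e^{-nx}\Big(\frac{enx}{S-1}\Big)^{S-1}\qquad\text{when }nx>S-1.$$
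Since $nx\ge6S$, this is at most $e^{-nx/2}\le1/(3SA)$. So with probability at least $2/3$, all pairs have divergence below $x$. Jensen's inequality then gives $\sum_{s'}\sqrt{P(s'\mid s,a)\hat P(s'\mid s,a)}\ge e^{-x/2}$.

Fix a policy of either class. By induction, the corresponding sum for its two laws on $t$ transitions is at least $e^{-tx/2}$. Their total variation distance is thus at most $\sqrt{1-e^{-tx}}\le\sqrt{tx}$. The two values of the policy differ by at most
$$\sum_{t\ge0}\gamma^t\sqrt{tx}\le H\sqrt{Hx}=\varepsilon/2.$$
Return the best policy of the required class in $\hat P$. **Q.E.D.**

Theorems 1 and 3 give $\mathsf{Hier}(G)=\Theta(S^2AH^3/\varepsilon^2)$ for every graph that is not a tree.

### 4.2 Learning Many Options from the Same Samples

For the finer bounds, we need to reuse samples across subtasks. Consider a semi-Markov decision process (SMDP) with finitely many decision points $x$ and a finite set $\mathcal O$ of *options*. Each $x$ has a nonempty set $\mathcal O(x)\subseteq\mathcal O$ of available options.

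An option is a known deterministic program that starts in a specified MDP state. At each step it executes one primitive action and collects a reward in $[0,1]$, both determined by the states it has seen. If it stops, after $N\ge1$ steps, it names the next decision point $x'$. Let $R$ denote its discounted reward. For a table $Q$ on $\mathcal O$, write $V_Q(x)=\max_{o\in\mathcal O(x)}Q(o)$.

The next lemma adapts the monotone variance-reduced value iteration of Sidford et al. (2018). The change is that every option gets the same budget of *steps*, so short options are run more often than long ones.

**Lemma 3.** *From $O\big(H^3\varepsilon^{-2}\log^4(H/\varepsilon)\log\frac{|\mathcal O|H}{\varepsilon\delta}\big)$ samples of each state-action pair, one can compute a table $Q$ such that, with probability at least $1-\delta$, every policy $\pi$ greedy for $Q$ satisfies*
$$V^*-\varepsilon\le V_Q\le V^\pi.$$

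**Proof:** We write $C$ for absolute constants.

*Truncation.* Let $L=\lceil H\ln(8H/\varepsilon)\rceil$. If an option has not stopped after $L$ steps, end the process with no further reward. This never raises a value and lowers it by at most $\gamma^LH\le\varepsilon/8$. It suffices to achieve accuracy $\varepsilon/2$ in the truncated process, to which all notation now refers.

*Safe tables.* Put $(TV)(o)=E[R+\gamma^NV(x')]$. Call $Q$ *safe* if $0\le Q\le TV_Q$. The zero table is safe. By monotonicity, if $Q$ is safe and $Q'\le TV_Q$, then $\max\{Q,Q'\}$ is safe. If $\pi$ is greedy for a safe $Q$, then $V_Q(x)\le(TV_Q)(\pi(x))$. Iterating gives $V_Q\le V^\pi\le V^*$.

*Sums along an optimal policy.* Fix an optimal policy $\pi^*$, and let its options $o_0,o_1,\dots$ begin at times $t_0,t_1,\dots$. For $f\ge0$, let $\|f\|$ be the maximum of $E\sum_k\gamma^{t_k}f(o_k)$ over starting points. Let $\bar N(o)=EN$, and let $\mathrm{sd}(o)$ be the standard deviation of $R+\gamma^NV^*(x')$. Then
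$$\|E(1-\gamma^N)\|\le1,\qquad\|\bar N\|\le2L,\qquad\|\mathrm{sd}^2\|\le2H^2.\tag{3}$$
The first sum telescopes. The second bound follows because concavity gives $1-\gamma^N\ge N/(2L)$ for $N\le L$. For the third, expanding the square at $o=\pi^*(x)$ gives
$$\mathrm{sd}(o)^2\le2H\,ER+E[\gamma^NV^*(x')^2]-V^*(x)^2.$$
The last two terms telescope, and the discounted rewards sum to at most $H$.

*Sampling.* A *pool* of size $n$ holds $n$ fresh samples of each pair. To evaluate an option, run it repeatedly, reading each pair's samples in order. Keep the $k$ runs completed within the first $n$ steps. No list can run out, so these runs are an initial segment of an i.i.d. sequence. Every option reads the same pool from the beginning.

Let $\iota=C\ln(|\mathcal O|H/(\varepsilon\delta))$ and $n\ge8L\iota$. Chernoff's bound, applied to the first $\lfloor n/(2\bar N)\rfloor$ durations, gives $k\ge n/(4\bar N)$ except with probability $e^{-\iota}$.

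We use two lower confidence bounds on the mean of $Y$, computed from $k\ge2$ copies. Each fails with probability $O(e^{-\iota})$.

- If $Y\in[0,u]$, Hoeffding's inequality gives one with error at most $Cu\sqrt{\iota/k}$.
- If $Y\in[0,H]$, the empirical Bernstein bounds of Maurer and Pontil (2009) give one with error at most $C(\sqrt{\mathrm{Var}(Y)\iota/k}+H\iota/k)$.

A union bound over the options, the pools used below, and all $k\le n$ makes these statements hold together with probability $1-\delta$. No independence between options is needed.

*Halving the error.* Suppose $Q_0$ is safe and $V_0=V_{Q_0}\ge V^*-u$, where $\varepsilon/2<u\le H$. From a pool of size $n_1$, compute lower bounds $g_0$ on $TV_0$. The standard deviation of $R+\gamma^NV_0(x')$ is at most $\mathrm{sd}+u$, so the error is at most
$$e_1=C\Big((\mathrm{sd}+u)\sqrt{\bar N\iota/n_1}+H\bar N\iota/n_1\Big).$$

For $l=1,\dots,L$, use a fresh pool of size $n_2$ to compute lower bounds $g_l$ on $E[\gamma^N(V_{l-1}-V_0)(x')]$. Set
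$$Q_l=\max\{Q_{l-1},\,g_0+g_l\},\qquad V_l=V_{Q_l}.$$
By induction, $Q_l$ is safe and $0\le V_l-V_0\le u$. So each $g_l$ has error at most $e_2=Cu\sqrt{\bar N\iota/n_2}$.

We have $Q_l\ge TV_{l-1}-e_1-e_2$. Unrolling this along $\pi^*$ gives $V^*-V_L\le\gamma^Lu+\|e_1+e_2\|$. By (3), the Cauchy–Schwarz inequality and $\sqrt{\bar N}\le\bar N$,
$$\|e_1+e_2\|\le C\Big(H\sqrt{L\iota/n_1}+uL\sqrt{\iota/n_1}+HL\iota/n_1+uL\sqrt{\iota/n_2}\Big).$$
This is at most $u/4$ if $n_1$ and $n_2$ are large enough constant multiples of $L^3\iota/\varepsilon^2$ and $L^2\iota$. Since $\gamma^L\le1/16$, the error has been halved.

Start from $Q_0=0$ and $u=H$, and repeat $\lceil\log_2(2H/\varepsilon)\rceil$ times. Each repetition uses $n_1+Ln_2=O(L^3\iota/\varepsilon^2)$ samples per pair. **Q.E.D.**

### 4.3 Hierarchical and Context-Sensitive Optimality

**Theorem 4.** *For every $G$ and $b\ge0$,*
$$\mathsf{Hier}(G,b)=\tilde O((1+b)F)\qquad\text{and}\qquad\mathsf{Ctx}(G)=\tilde O((1+D)F).$$
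*In particular, $\mathsf{Hier}(G)=\tilde O(F)$ for trees.*

**Proof:** Fix one of the $2^b$ joint policies of the shared subtasks. The remaining choices form an SMDP. Its decision points are the pairs $(i,s)$ with $i$ unshared and active at $s$. The stack is determined when such an $i$ is on top.

An option is a triple $(j,s,a)$, where $j$ is unshared and $a\in A_j(s)$ is a primitive action or a shared subtask. It executes $a$ from the stack of $j$ and continues until an unshared subtask is on top again. It is available at $(i,s)$ if a possibly empty chain of calls permitted at $s$ leads from $i$ to $j$. There are at most $mS(m+A)$ options.

Every hierarchical policy extending the fixed choices induces an SMDP policy of the same value. Conversely, given $Q$, let $\pi_i(s)$ be the menu item with the highest score. An unshared child $j$ scores $V_Q(j,s)$, and any other item $a$ scores $Q(i,s,a)$. Following these choices from $(i,s)$ selects an option attaining $V_Q(i,s)$. So this hierarchical policy is greedy for $Q$.

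Apply Lemma 3 to all $2^b$ SMDPs, on the same samples, with $\delta=2^{-b}/3$. Return the policy with the largest $V_Q(0,s_0)$. Its value is at least this number, which is at least the hierarchical optimum minus $\varepsilon$.

For the second bound, unfold $G$ into the tree of its $K$ stacks. The hierarchical policies of this tree are the context-sensitive policies of $G$. There are at most $KSA$ options, and $\log K\le D\log(m+1)$ by (1). **Q.E.D.**

### 4.4 Recursive Optimality

**Theorem 5.** *For every $G$, $\mathsf{Rec}(G)=\tilde O(\min\{d,H^4/\varepsilon\}F)$.*

**Proof:** Once its descendants are fixed, subtask $i$ faces an SMDP whose decision points are the states. At an active state, each menu item is an option. At a terminal state $s$, the only option takes a dummy step, collects $\tilde R_i(s)/H$, and names $s$ again. Values in this SMDP are expected local returns.

Process the subtasks in order of height in $G$. Apply Lemma 3 with $\delta=1/(3m)$, using one fresh collection of samples for each of the $d$ heights. This costs $\tilde O(dF)$.

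To remove the dependence on $d$, we must reuse samples although each SMDP depends on what was learned below it. This is a problem of adaptive data analysis (Dwork et al., 2015), and we use the following result of Bassily et al. (2016). Given $\alpha^{-3}\log k\cdot\mathrm{polylog}(S,1/\alpha,1/\delta,\log k)$ samples from a distribution on $S$ points, a mechanism can estimate the means of $k$ adaptively chosen $[0,1]$-valued functions, all to within $\alpha$, with probability $1-\delta$.

Give each state-action pair its own mechanism, with $\alpha=\varepsilon/(8H^2)$ and $\delta=1/(3SA)$. By scaling, shifting down and clipping the answers, we obtain nonnegative lower bounds on means of $[0,H]$-valued functions, with error at most $2\alpha H$.

Truncate the options as in Lemma 3. An option is deterministic, so its histories form a tree with at most $S^L$ internal nodes. Backward induction, with one query per node, gives a lower bound on $(TV)(o)$ with error at most
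$$2\alpha H\,E\sum_{t<N}\gamma^t=2\alpha H^2E(1-\gamma^N).$$

Start from $Q=0$. For $L$ rounds, replace $Q$ by its maximum with this estimate of $TV_Q$. The table stays safe. By (3), its final error is at most $\gamma^LH+2\alpha H^2\le3\varepsilon/8$, and truncation adds at most $\varepsilon/8$.

Do this for all subtasks, children first, and take the greedy policies. The number of queries is at most $k=mLS(m+A)S^L$, so $\log k=\tilde O(H)$. The total cost is $\tilde O(SAH^7/\varepsilon^3)$. **Q.E.D.**

## 5 State Abstraction

Theorem 1 hides one bit from a subtask by keeping it on the stack. State abstraction can hide the same bit, even when the call graph is a tree.

**Corollary 1.** *There is a hierarchy with two subtasks in which the child ignores one binary state variable, and for which finding an $\varepsilon$-optimal policy among those respecting the abstraction costs $\Omega(S^2AH^3/\varepsilon^2)$ samples. This holds even if the variable is promised to satisfy Dietterich's Max Node Irrelevance condition.*

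**Proof:** Use the room of Theorem 1 with $n=\lfloor S/600\rfloor$, and let the root call $w$ directly. Add a variable $y$ that is set to the color of the entry on arrival and is unchanged inside the room. At door $\kappa$, the root's only action wins exactly when $y=\kappa$. The back end has at most $104n+8$ states.

Inside the room, $y$ affects neither the other transitions nor the rewards nor termination. With zero pseudo-rewards, it is therefore Max Node Irrelevant to $w$. If $w$ ignores $y$, the proof of Theorem 1 applies unchanged. **Q.E.D.**

This is the target of the extension proposed in Section 8 of Dietterich (1999). There, the pseudo-reward of an abstract terminal state is moved toward the parent's value, averaged over visits. Corollary 1 applies to every scheme of this kind.

The same example shows that this particular scheme does not have its target as a fixed point. For a best abstract policy, the bound in condition 2 holds with equality, so only violated clauses lose. These occur with positive probability and all end at door 0. The averaged value of door 1 is thus strictly larger than that of door 0. With these pseudo-rewards, the locally optimal policy always takes door 1. It wins with probability $3/4$, whereas the best abstract policy wins with probability at least $(15-\eta)/16$.

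## 6 Discussion: Sharing, Context and Optimality

A designer may want one policy per subtask, the best value that the hierarchy permits, and a number of samples nearly linear in $SA$. On a fixed call graph that is not a tree, any two of these can be guaranteed, and all three cannot. Recursive optimality gives up the second, context-sensitive learning gives up the first, and learning the whole model gives up the third.

On deep graphs, even giving up the first may not help. For fixed $H$ and $\varepsilon$, recursive optimality is the only one of the three targets that costs $\tilde O(SA)$ samples in every hierarchy.

Both lower bounds have the same cause. The agent commits to many bits at once, and the value of each state-action pair depends on how well that commitment can be fitted to its next-state distribution. Under recursive optimality, the choices of a subtask are fixed before its callers are considered, so no such fitting takes place.

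## 7 Concluding Remarks

We have determined the sample complexity of strengthening the MAXQ guarantee to hierarchical optimality. It is $\Theta(S^2AH^3/\varepsilon^2)$ on every call graph with a shared subtask, and the flat rate suffices on trees. The intermediate cases are governed, up to logarithms, by the number of shared bits or by the VC dimension of the stacks.

We have not shown that Theorem 5 is tight on deep graphs. Our results do not decide whether $\tilde O(F)$ samples always suffice for recursive optimality, and they do not cover the undiscounted setting.

## References

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66.

Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *STOC*. arXiv:1511.02513.

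Ben-Sasson, E., Harsha, P., and Raskhodnikova, S. (2005). Some 3CNF properties are hard to test. *SIAM Journal on Computing*, 35.

Dietterich, T. G. (1999). Hierarchical reinforcement learning with the MAXQ value function decomposition. arXiv:cs/9905014. Journal version in *JAIR*, 13 (2000).

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259.

Jia, Z., Li, G., Rakhlin, A., Sekhari, A., and Srebro, N. (2023). When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113.

Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.

Jong, N. K., and Stone, P. (2008). Hierarchical model-based reinforcement learning: R-max + MAXQ. *ICML*.

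Jonsson, A., Kaufmann, E., Tedeschi, G., and Steccanella, L. (2026). Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294.

Littman, M. L. (1994). Memoryless policies: Theoretical limitations and practical results. *Simulation of Adaptive Behavior*.

Mannor, S., and Tsitsiklis, J. N. (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5.

Maurer, A., and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

Parr, R., and Russell, S. (1998). Reinforcement learning with hierarchies of machines. *NIPS 10*.

Robert, A., Pike-Burke, C., and Faisal, A. A. (2023). Sample complexity of goal-conditioned hierarchical reinforcement learning. *NeurIPS*.

Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.

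Yin, M., and Wang, Y.-X. (2021). Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. *NeurIPS*.
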